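# CONVEX VECTOR FUNCTIONS WITHOUT SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of subgradients is studied for vector functions that are convex with respect to a cone which need not be closed. A nonmeasurable function from $R^2$ to $R^5$ is exhibited which is convex with respect to a pointed semialgebraic cone and has no subgradient at any point. It is shown that no such function exists, for any convex cone, in one variable, or in two variables with values in $R^4$. In three or more variables, and for other pointed cones, two further convex functions are constructed. One is continuous and has empty subdifferential almost everywhere. The other is Lebesgue measurable and has empty subdifferential everywhere.

*2020 Mathematics Subject Classification.* 49J52, 26B25, 46A40, 28A75.

*Key words and phrases.* Convex vector function, subdifferential, nonclosed cone, derivation, Nikodym set.

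## 1. INTRODUCTION

Every real convex function on an open convex subset of $R^n$ has a subgradient at each point. Luc, Tan and Tinh [1] proved the same for functions into $R^m$ ordered by a closed pointed convex cone, and deduced that the subdifferential is maximal monotone. Their definition of convexity and their continuity theorem allow cones that are not closed, but all their theorems on subdifferentials require closedness. The existence theorems for more general ordered spaces, such as those of Zowe [2], Borwein [3] and Németh [4], also rest on some closedness or completeness property of the order. Without such a property it is easy to lose the subgradients at one point. Convex functions with no subgradient at all are known on infinite dimensional spaces that are not Banach spaces (Brøndsted and Rockafellar [5]; see also Wachsmuth [6]), but we know of no earlier example between finite dimensional spaces. Our purpose is to give such examples, and to determine the least dimension of the range for functions of two variables.

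Section 2 gives a test for subgradients which is valid for every convex cone, and settles the case of one variable. In Section 3 we write down a nonmeasurable convex function from $R^2$ to $R^5$ whose subdifferential is everywhere empty. The cone may be taken to be a linear image of the positive semidefinite cone, or an intersection of four lexicographic half-spaces. Section 4 contains the matching lower bound: a convex function of two variables with values in $R^4$ has subgradients on a dense set, with no assumption on the cone or on measurability. In Section 5 we show that, in three or more variables, continuity does not guarantee subgradients on a set of positive measure, and measurability does not guarantee a single one.

## 2. PRELIMINARIES

Let $C\subseteq R^m$ be a convex cone containing $0$. As in [1], $C'$ is the set of linear functionals that are nonnegative on $C$, $lC=C\cap(-C)$, and $C$ is pointed if $lC=\{0\}$. Segments are closed and nondegenerate.

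Let $D\subseteq R^n$ be nonempty, open and convex, and let $f:D\to R^m$. The vectors
$$\Delta(x,y,\lambda)=\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y),\qquad x\ne y,\quad 0<\lambda<1,$$
will be called the *gaps* of $f$. The function is *convex*, or $C$-convex, if all its gaps lie in $C$. Given $x\in D$ and $A\in L(R^n,R^m)$, we always write
$$r(y)=f(y)-f(x)-A(y-x).$$
Then $A$ is a *subgradient* at $x$, written $A\in\partial f(x)$, if $r(y)\in C$ for all $y\in D$.

In the rest of this section $f$ is convex. For $z=\lambda x+(1-\lambda)y$ one has
$$(1-\lambda)r(y)=r(z)+\Delta(x,y,\lambda).\tag{1}$$
Hence $A\in\partial f(x)$ as soon as $r(y)\in C$ for all $y$ near $x$.

For a convex set $S\subseteq D$, let $C_S\subseteq C$ be the convex cone generated by the gaps with $x,y\in S$. A functional $\eta$ belongs to $C_S'$ exactly when $\eta f$ is convex on $S$. It vanishes on $C_S$ exactly when $\eta f$ is affine on $S$.

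**Lemma 2.1.** *Let $[x,y]\subseteq S\subseteq D$ with $S$ convex. Assume that for every $\eta\in C_S'$*

i) *$\eta A(y-x)\le(\eta f)'(x;y-x)$,*

ii) *if $\eta f$ is affine on $[x,y]$, then it is affine on $S$.*

*Then $r(y)\in C$.*

*Proof.* For $\eta\in C_S'$ we have
$$\eta r(y)\ge \eta f(y)-\eta f(x)-(\eta f)'(x;y-x)\ge0,$$
and the last inequality is strict unless $\eta f$ is affine on $[x,y]$. Thus the functionals vanishing on $C_S$ vanish at $r(y)$, and all other members of $C_S'$ are positive there. Separation in the span of $C_S$ gives $r(y)\in ri\,C_S\subseteq C$. □

Taking $S=[x,y]$, and then using Theorem 3.1 of [1] and Rademacher's theorem, we obtain the following.

**Corollary 2.2.** *If $f$ is differentiable at $x$, then $Df(x)\in\partial f(x)$. In particular, if $cl\,C$ is pointed, then $\partial f(x)\neq\emptyset$ almost everywhere.*

**Lemma 2.3.** *Let $n=1$, and let $P\subseteq D$ be a nonempty set each point of which is a limit of points of $P$ from both sides. Then $\partial f(x)\ne\emptyset$ for some $x\in P$. Consequently, $\partial f$ is empty at no more than countably many points.*

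*Proof.* Among the open intervals $J\subseteq D$ meeting $P$, choose one for which the span of $C_J$ has least dimension, and let $x\in P\cap J$. If $y\in J\setminus\{x\}$, the open interval between $x$ and $y$ meets $P$. So $C_{[x,y]}$ and $C_J$ have the same span, and ii) holds with $S=J$.

The right derivative of $\eta f$ at $x$ is a linear function of $\eta$ on the span of $C_J'$. Hence it equals $\eta(a)$ for some $a\in R^m$. The map $A(t)=ta$ satisfies i) on both sides of $x$, and so $A\in\partial f(x)$.

Finally, every uncountable subset of $R$ contains a set $P$ as above, namely those of its points which are condensation points from both sides. □

Exceptional points can occur even when $cl\,C$ is pointed. The function $f(t)=(\max(t,0)^2,\min(t,0)^2,|t|)$ is convex with respect to the cone $\{z\in R^3_+: z_3>0\Rightarrow z_1z_2>0\}$. A subgradient at $0$ would have the form $(0,0,a)$. Positive $t$ force $a=1$, while negative $t$ force $a=-1$.

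## 3. EMPTY SUBDIFFERENTIAL

A *derivation* of $R$ is an additive map $\delta:R\to R$ such that $\delta(st)=s\delta(t)+t\delta(s)$. It vanishes on the rationals. Its values on a transcendence basis may be prescribed arbitrarily [7, Chapter 14], so we can fix a derivation with $\delta(\pi)=1$. This uses the axiom of choice, and $\delta$ is not measurable. Derivations have served before to produce irregular solutions of convexity-type inequalities; see Maksa and Páles [8]. We apply $\delta$ to vectors coordinatewise.

Identify $R^5$ with the space of pairs $(M,w)$, where $M$ is a symmetric $(2\times2)$-matrix and $w\in R^2$. Put $\nu_s=(s,-1)^T$, and define
$$C_0=\{(M,w): M\text{ is positive semidefinite and } w\in\operatorname{range}M\},$$
$$C_1=\{(M,w): (\nu_s^TM\nu_s,\ \nu_s^Tw)\ge_{lex}0\ \text{ for } s=-1,0,1,\pi\}.$$
Here $(a,b)\ge_{lex}0$ means that $a>0$, or that $a=0$ and $b\ge0$.

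Both sets are semialgebraic convex cones. Indeed, $C_0$ is the image of the cone of positive semidefinite $(3\times3)$-matrices under deletion of the last diagonal entry. If $(M,w)\in C_0$ and $\nu^TM\nu=0$, then $M\nu=0$ and so $\nu^Tw=0$. Hence $C_0\subseteq C_1$. If $(M,w)\in lC_1$, the polynomials $\nu_s^TM\nu_s$ and $\nu_s^Tw$ in $s$ have four zeros, so $(M,w)=0$. Thus both cones are pointed.

**Theorem 3.1.** *Let $C$ be any convex cone with $C_0\subseteq C\subseteq C_1$. Then the function*
$$f:R^2\to R^5,\qquad f(x)=(xx^T,\ \delta x),$$
*is $C$-convex, and $\partial f(x)=\emptyset$ for every $x\in R^2$.*

*Proof.* Since $\delta(1-\lambda)=-\delta(\lambda)$, we have
$$\delta(\lambda x+(1-\lambda)y)=\lambda\delta x+(1-\lambda)\delta y+\delta(\lambda)(x-y).$$
Therefore
$$\Delta(x,y,\lambda)=\big(\lambda(1-\lambda)(x-y)(x-y)^T,\ -\delta(\lambda)(x-y)\big)\in C_0,$$
and $f$ is convex.

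Suppose that $A=(A_0,B)\in\partial f(x)$, where $B\in L(R^2,R^2)$, and write $r(y)=(M(y),w(y))$. Let $s\in\{-1,0,1,\pi\}$. The function $\nu_s^TM(y)\nu_s$ is nonnegative, vanishes at $x$, and differs from $(\nu_s^Ty)^2$ by an affine function. Hence it equals $(\nu_s^T(y-x))^2$.

In particular it vanishes at $y=x\pm v_s$, where $v_s=(1,s)^T$. Since $r(x\pm v_s)\in C_1$, it follows that
$$0\le\nu_s^Tw(x\pm v_s)=\pm\nu_s^T(\delta v_s-Bv_s).$$
Thus
$$\nu_s^TBv_s=-\delta(s),\qquad s=-1,0,1,\pi.$$
The left side is a polynomial in $s$ of degree at most two. It vanishes at $-1,0,1$ and equals $-1$ at $\pi$, which is impossible. □

Composing $f$ with a projection of $R^n$ onto $R^2$ gives an example for every $n\ge2$. Indeed, a subgradient of the composition would restrict to a subgradient of $f$.

Observe that $f$ is upper semicontinuous with respect to $C$ in the sense of [1]: for each $\varepsilon>0$ one has $f(x)+(\varepsilon I,0)-f(y)\in C_0$ for all $y$ near $x$. By (1), its local subdifferential is also empty everywhere. So without closedness, Theorems 4.12 i) and 5.2 of [1] and the "only if" part of Theorem 5.6 of [1] fail on every open convex set.

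## 4. DIMENSION OF THE RANGE

In Theorem 3.1 the range has dimension five and $l(cl\,C)=\{0\}\times R^2$ has dimension two. For functions of two variables neither number can be lowered.

**Theorem 4.1.** *Let $D\subseteq R^2$ be open and convex, let $C\subseteq R^m$ be a convex cone, and let $f:D\to R^m$ be $C$-convex. If $m\le4$, or if $\dim l(cl\,C)\le1$, then $\partial f(x)\ne\emptyset$ for all $x$ in a dense subset of $D$.*

The proof uses two lemmas on lines in the plane. Segments are topologized by their endpoints. Two segments *cross* if they are not parallel and have a common relative interior point.

**Lemma 4.2.** *Let $X$ be an uncountable separable metric space, and let $p\mapsto L_p$ be a continuous injection of $X$ into the lines of $R^2$. After countably many elements of $X$ are deleted, the following hold.*

a) *Every nonempty open subset of $X$ is uncountable.*

b) *For each $p\in X$, all points $z\in L_p$ except at most two are **surrounded**: for each ray from $z$ not contained in $L_p$, there are $q_j\to p$ such that $L_{q_j}$ meets the ray at a point $z_j\ne z$, and $z_j\to z$.*

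*Proof.* Deleting the elements that are not condensation points gives a). The space is covered by two open sets, on each of which the lines are graphs of affine functions $a_p$ over a coordinate axis. We work in one of them.

The point $(t,a_p(t))$ is surrounded unless $p$ is a local extremum of $q\mapsto a_q(t)$. Suppose $p$ is such an extremum for three values of $t$. For two of them it is an extremum of the same kind. By injectivity, it is then a strict local extremum for every rational $t$ between these two. A function on a separable metric space has only countably many strict local extrema, so there are only countably many such $p$. Delete them. By a), the remaining elements are dense, so the deletion creates no new local extrema. □

**Lemma 4.3.** *Let $\mathcal F$ be a family of segments which is not carried by countably many lines. Assume that every $T\in\mathcal F$, apart from those on countably many exceptional lines, contains uncountably many endpoints of members of $\mathcal F$ not parallel to $T$. Then there are uncountable families $\mathcal T,\mathcal S\subseteq\mathcal F$, each consisting of segments on distinct lines, such that*

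a) *every $T\in\mathcal T$ crosses every $S\in\mathcal S$,*

b) *no point of a member of $\mathcal T$ lies on uncountably many members of $\mathcal S$.*

*Proof.* Choose one member of $\mathcal F$ on each nonexceptional line that carries one. Apply Lemma 4.2 to this family, call the result $X$, and fix $T_0\in X$.

For uncountably many surrounded points $z\in ri\,T_0$, choose $S_z\in\mathcal F$ with endpoint $z$ and not parallel to $T_0$. These segments lie on distinct lines. If some point $w$ belongs to uncountably many of them, keep only those containing $w$. Then $w$ is the only such point, and $w\notin T_0$.

Choose an $S_z$ each neighbourhood of which contains uncountably many of the others. Since $z$ is surrounded, some $T_1\in X$ close to $T_0$ crosses $S_z$ and misses $w$, if $w$ exists. Both properties are stable under small perturbations. So we may take for $\mathcal T$ and $\mathcal S$ small neighbourhoods of $T_1$ and $S_z$ in their families. □

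*Proof of Theorem 4.1.* By (1), it is enough to find one subgradient of the restriction of $f$ to an arbitrary open disc in $D$. Inside that disc choose an open disc $U$ for which the span $Y$ of $C_U$ has least dimension. Modulo $Y$ the function $f$ is affine on $U$. After subtracting an affine map, we may therefore replace $D,C,R^m$ by $U,C_U,Y$. This increases neither $m$ nor $\dim l(cl\,C)$. Now $C=C_D$, $\operatorname{int}C\neq\emptyset$, and
$$\text{if }\eta\ne0,\text{ then }\eta f\text{ is not affine on any open disc.}\tag{2}$$

Let $\xi_1,\dots,\xi_k\in C'$ be a basis of the span of $C'$. Since $k=m-\dim l(cl\,C)$, either $k\le2$ or $k\ge m-1$. The functions $u_i=\xi_if$ and $u=\sum u_i$ are convex. Let $N$ be the set where $u$ is not differentiable. Outside $N$ every $u_i$ is differentiable.

By a theorem of Anderson and Klee [9], $N$ has $\sigma$-finite length. Hence only countably many lines meet $N$ in a set of positive length, and $D\setminus N$ is not covered by countably many lines. We shall also use the fact that a convex function of two variables is differentiable wherever it has two-sided derivatives in two independent directions [10, Theorem 25.2].

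Suppose that $\partial f$ is empty throughout $D$.

**a) The case $k\le2$.** The cone $C'$ is closed and pointed, so we may choose the $\xi_i$ to generate it. Call a segment *flat* if some $u_i$ is affine on it. Call $x$ *good* on a line $L\ni x$ if the restriction of $f$ to $L\cap D$ has a subgradient at $x$.

Let $x\notin N$. The segments with endpoint $x$ on which a given $u_i$ is affine lie in the convex set where $u_i$ coincides with its tangent plane at $x$. By (2) they lie on one line. We claim that
$$\text{each }x\in D\setminus N\text{ is an endpoint of a flat segment on whose line it is not good.}\tag{3}$$
Otherwise the flat segments with endpoint $x$ lie on at most two lines, and on each of these $f$ has a subgradient at $x$. Composing such a subgradient with $\xi_i$ gives the derivative of $u_i$ along the line. So there is a linear map $A$ which extends these subgradients and satisfies $\xi_iA=Du_i(x)$ for all $i$. Then $r(y)\in C$ for $y$ on those lines. For any other $y\neq x$, no nonzero $\eta\in C'$ makes $\eta f$ affine on $[x,y]$, and Lemma 2.1 applies with $S=D$. Thus $A\in\partial f(x)$, and (3) is proved.

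If a flat segment $T$ meets $N$ in a null set, then by Lemma 2.3 almost every point of $T$ is outside $N$ and good on the line of $T$. By (3), Lemma 4.3 therefore applies to the flat segments.

Passing to uncountable subfamilies, we may assume that a single $u_i$ is affine on all members of $\mathcal T$, and likewise for $\mathcal S$. A convex function that is affine on two crossing segments is affine on their convex hull. By (2), the two indices are different, say $u_1$ for $\mathcal T$ and $u_2$ for $\mathcal S$. For the same reason the members of $\mathcal T$ have disjoint relative interiors.

Discard the members of $\mathcal S$ that meet $N$ in positive length, apply Lemma 4.2, and let $\mathcal S_0$ be a countable dense subset of what remains. Let $S\in\mathcal S_0$. The subdifferential of $u_2$ is constant on $ri\,S$, so $u_2$ is differentiable at every point of $ri\,S$. Moreover, all but countably many points of $ri\,S$ are surrounded, are good on the line of $S$, and are points of differentiability of $u_1|_S$. Hence some $T\in\mathcal T$ crosses every $S\in\mathcal S_0$ at such a point.

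These crossing points are surrounded and $\mathcal S_0$ is dense, so each of them is a limit of the others from both sides on $T$. By Lemma 2.3, one of them, say $x\in T\cap S$, is good on the line of $T$. The function $u_1$ is differentiable at $x$ along both $T$ and $S$, so $x\notin N$. The flat segments with endpoint $x$ then lie on the lines of $T$ and $S$, and $x$ is good on both. This contradicts (3).

**b) The case $k\ge m-1$.** If $k=m$, then $f$ is differentiable outside $N$, and Corollary 2.2 gives a subgradient. So let $k=m-1$. Complete the $\xi_i$ to a basis by a functional $\zeta$, and put $h=\zeta f$.

Call a segment *tame* if $h+Mu$ or $-h+Mu$ is convex on it for some natural number $M$. If $\eta f$ is convex on a segment for some $\eta$ outside the span of $C'$, then the segment is tame, as one sees by adding suitable nonnegative multiples of the $u_i$. For a tame segment $[x,y]$, the derivative $h'(x;y-x)$ exists in $[-\infty,\infty]$. We have:

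(4) *For no $x\in D\setminus N$ is there a linear functional $\ell$ with $h'(x;y-x)=\ell(y-x)$ for all tame $[x,y]$.*

Indeed, the map $A$ defined by $\xi_iA=Du_i(x)$ and $\zeta A=\ell$ would be a subgradient, by Lemma 2.1 with $S=[x,y]$.

The restriction of $h$ to a tame segment is differentiable outside a countable set. So (4) shows that Lemma 4.3 applies to the tame segments. Pass to uncountable subfamilies of $\mathcal T$ and $\mathcal S$ lying near condensation members, and shorten all segments slightly. Parametrizing segments affinely by $[0,1]$, we can then assume the following.

- Every $T\in\mathcal T$ crosses every segment in the closure of $\mathcal S$, and all these segments lie in $D$.
- There are functions $\varphi,\psi$ of the form $\pm h+Mu$ such that $\varphi-u$ is convex on each $T\in\mathcal T$ and $\psi-u$ is convex on each $S\in\mathcal S$.
- The convex functions $\varphi|_T$ and $\psi|_S$ on $[0,1]$ have a common Lipschitz constant $\Lambda$.

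Apply Lemma 4.2 to the set of pairs $(T,\varphi|_T)$ in $R^4\times C[0,1]$. Call $z\in ri\,T$ *regular* if it is surrounded and $\varphi|_T$ is differentiable at $z$. Only countably many points of $ri\,T$ are not regular.

Let $\mathcal P$ be the set of all condensation points in $R^4\times C[0,1]$ of the pairs $(S,\psi|_S)$, $S\in\mathcal S$. It is a nonempty complete separable metric space, and each of its nonempty open subsets contains uncountably many of these pairs. For $p=(S,\chi)\in\mathcal P$, both $\chi$ and $\chi-u$ are convex on $S$, and $\chi$ has Lipschitz constant $\Lambda$.

Let $z(p,T)$ be the point where $S$ crosses $T\in\mathcal T$. Since $\psi$ is continuous on $T$, we have $\chi=\psi$ at $z(p,T)$. Let $\kappa(p,T)\ge0$ be the jump of the derivative of $\chi$ at this point. By [10, Theorem 24.5], $\kappa(p,T)$ is upper semicontinuous in $p$. We claim that
$$\kappa(p,T)>0\quad\text{whenever }z(p,T)\text{ is a regular point of }T.\tag{5}$$

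Suppose that $z=z(p,T)$ is regular and that $\chi$ is differentiable at $z$. Since $\varphi-u$ is convex on $T$ and $\chi-u$ is convex on $S$, the function $u$ is differentiable at $z$ along both segments. So $z\notin N$. Write $\varphi=\alpha\psi+\beta u$ with constants $\alpha,\beta$, and put $\tilde\chi=\alpha\chi+\beta u$ on $S$. This function agrees with $\varphi$ wherever $S$ crosses a member of $\mathcal T$. Let $\ell$ be the linear functional which gives the derivatives at $z$ of $\varphi$ along $T$ and of $\tilde\chi$ along $S$.

Let $[z,y]$ be tame and not parallel to $T$. Since $z$ is surrounded, there are $T_j\to T$, with $\varphi|_{T_j}\to\varphi|_T$ uniformly, which meet $[z,y]$ at points $y_j\ne z$ tending to $z$. Put $z_j=z(p,T_j)$. The angle between $T_j$ and $S$ stays away from zero, so
$$\|y_j-z_j\|+\|z_j-z\|=O(\|y_j-z\|).$$
By [10, Theorem 24.5], the slopes of $\varphi|_{T_j}$ at points tending to $z$ converge to the slope of $\varphi|_T$ at $z$. Consequently
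$$\varphi(y_j)-\varphi(z_j)=\ell(y_j-z_j)+o(\|y_j-z\|),$$
$$\varphi(z_j)-\varphi(z)=\tilde\chi(z_j)-\tilde\chi(z)=\ell(z_j-z)+o(\|y_j-z\|).$$
The derivative $\varphi'(z;y-z)$ exists in $[-\infty,\infty]$, and adding these relations shows that it equals $\ell(y-z)$. The same holds along $T$. As $u$ is differentiable at $z$, this contradicts (4), and (5) is proved.

Fix $T$. By Lemma 4.3 b), each of the closed sets $\{p: z(p,T)=z\}$ is nowhere dense in $\mathcal P$. By (5), countably many of them, together with the closed sets $\{p:\kappa(p,T)\ge1/j\}$, $j=1,2,\dots$, cover $\mathcal P$. By Baire's theorem, one of the latter sets has an interior point.

Since $\mathcal T$ is uncountable and $\mathcal P$ has a countable base, there are an integer $j$ and a nonempty open set $G\subseteq\mathcal P$ such that $\kappa(\cdot,T)\ge1/j$ on $G$ for infinitely many $T$. Take finitely many of these segments, more than $2\Lambda j$ in number. They have finitely many points of intersection, so for some $(S,\chi)\in G$ the segment $S$ crosses them at distinct points. The jumps of the derivative of $\chi$ then add up to more than $2\Lambda$. This is impossible for a convex function with Lipschitz constant $\Lambda$. □

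Thus five is the least dimension of the range of a convex function of two variables without subgradients. We do not know whether it is also the least for three or more variables.

## 5. CONTINUITY AND MEASURABILITY

We now show that the loss of subgradients does not depend on nonmeasurability. Part i) of the next theorem also shows that the second assertion of Corollary 2.2 can fail when $cl\,C$ contains just one line through the origin.

**Theorem 5.1.** *Let $n\ge3$.*

i) *There are a pointed convex cone $C\subseteq R^{32}$ with $\dim l(cl\,C)=1$ and a continuous $C$-convex function $f:R^n\to R^{32}$ such that $\partial f(x)=\emptyset$ for almost every $x$.*

ii) *There are a pointed convex cone $C\subseteq R^{35}$ and a $C$-convex function $f:R^n\to R^{35}$, equal almost everywhere to a continuous function, such that $\partial f(x)=\emptyset$ for every $x$.*

Three lemmas precede the proof. Let $g:R^3\to R^{31}$ have as components all monomials of degrees 2, 3 and 4.

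**Lemma 5.2.** *Let $h:R^3\to R^d$ be arbitrary, let $f=(g,h)$, and let $C$ be the convex cone generated by the gaps of $f$. Then $C$ is pointed and $\dim l(cl\,C)\le d$.*

*Furthermore, let $(A_0,B)\in\partial f(x)$, $v\ne0$ and $\zeta\in L(R^d,R)$. If $t\mapsto\zeta h(x+tv)$ has a bounded second derivative on $R$, then its derivative at $0$ is $\zeta Bv$.*

*Proof.* For a polynomial $q$ of degree at most four, let $\xi_q$ be the functional of the first 31 coordinates for which $\xi_qf-q$ is affine. If $q$ is convex, then $\xi_q\in C'$. For $q_0(y)=\|y\|^2$, the functional $\xi_{q_0}$ is positive on every gap, so $C$ is pointed. Every $q$ becomes convex when a large multiple of $\|y\|^2+\|y\|^4$ is added. Hence all $\xi_q$ lie in the span of $C'$, and $\dim l(cl\,C)\le d$.

For convex $q$, the polynomial $\xi_qr$ has its minimum at $x$. This gives
$$\xi_qr(y)=q(y)-q(x)-Dq(x)(y-x),\tag{6}$$
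and by linearity (6) holds for all $q$.

Write $r(x+v)$ as a finite sum of positive multiples of gaps. Let $q_1(y)$ be the squared distance from $y$ to the line $L=x+Rv$, and put $q_2(y)=q_1(y)\langle v,y-x\rangle^2$. By (6), both $\xi_{q_1}$ and $\xi_{q_2}$ vanish at $r(x+v)$. The gaps of $q_1$ are nonnegative and vanish only on segments parallel to $L$. So all gaps in the sum come from such segments. On a line parallel to $L$ the function $q_2$ is convex, and it is strictly convex unless the line is $L$. So all these segments lie on $L$.

Hence $\eta r(x+v)\ge0$ whenever $\eta f$ is convex on $L$. Apply this with $tv$ in place of $v$ and with $\eta=M\xi_{q_0}\pm\zeta$ for large $M$. We get
$$|\zeta h(x+tv)-\zeta h(x)-t\zeta Bv|\le Mt^2\|v\|^2,$$
and the assertion follows. □

We shall use the following theorem on Nikodym sets (Falconer [11]; see also [12]).

(N) *For each $n\ge2$ there is a null set $Z_n\subseteq R^n$ such that every $x\in R^n$ lies on a hyperplane contained in $Z_n\cup\{x\}$.*

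**Lemma 5.3.** *There is a null set $Z\subseteq R^2$ such that, for almost every $p\in R^2$, the vectors $w$ with $p+tw\in Z$ for all $t\ne0$ are dense in $R^2$.*

*Proof.* Enlarge $Z_2$ to a null $G_\delta$ set, and let $Z$ be the union of its images under all invertible affine maps with rational coefficients. For an open set $U$, let $P(U)$ be the set of $p$ for which some $w\in U$ satisfies $p+tw\in Z_2$ for all $t\neq0$. This set is a projection of a $G_\delta$ set, hence measurable.

Let $U\ne\emptyset$. The sets $G^{-1}U$, where $G$ is an invertible rational matrix, cover $R^2\setminus\{0\}$. So some $P(G^{-1}U)$ has positive measure. The rational translates of $GP(G^{-1}U)$ then cover almost all of $R^2$. Each of their points $p$ admits a $w\in U$ with $p+tw\in Z$ for all $t\ne0$. Now let $U$ run through a countable base. □

Ambrosio, Kirchheim and Pratelli [13], improving an example of Larman [14], constructed pairwise disjoint segments through almost all points of a cube in $R^3$. We need three coplanar lines through each point. Our use of Baire category is in the spirit of [12].

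**Lemma 5.4.** *There are a set $E\subseteq R^3$ of full measure and measurable maps $v_1,v_2:E\to R^3$, linearly independent at each point, such that with $v_3=v_1+v_2$ the sets*
$$\Gamma(x)=\bigcup_{i=1}^3\,(x+Rv_i(x)),\qquad x\in E,$$
*are pairwise disjoint.*

*Proof.* Spaces of measurable vector fields are given the completely metrizable topology of local convergence in measure. Fix disjoint closed cubes $Q_1,Q_2$ and a natural number $k$. Say that fields $a$ on $Q_1$ and $b$ on $Q_2$ are *$\varepsilon$-separated* if there are $\rho>0$ and a set $F$ of measure less than $\varepsilon$ such that
$$\|x+sa(x)-y-tb(y)\|\ge\rho\tag{7}$$
whenever $x\in Q_1\setminus F$, $y\in Q_2\setminus F$, $|s|\le k$ and $1/k\le|t|\le k$. Such pairs form an open set. We show that this set is dense.

First let $a$ be constant, and let $\Pi$ be the orthogonal projection onto a plane perpendicular to $a$. In this plane choose an open set $O$ which contains the set $Z$ of Lemma 5.3 and for which $Q_1\cap\Pi^{-1}O$ has measure less than $\varepsilon/2$. Let $b$ and $\theta>0$ be given. The condition
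$$\Pi(y+tw)\in O\quad\text{for }1/k\le|t|\le k$$
is open in $(y,w)$. By Lemma 5.3, for almost every $y\in Q_2$ it holds for some rational vector $w$ with $\|w-b(y)\|<\theta$. Let $\tilde b(y)$ be the first such vector in a fixed enumeration.

By Lusin's theorem, $\tilde b$ is continuous on a compact set $K\subseteq Q_2$ such that $Q_2\setminus K$ has measure less than $\varepsilon/2$. The points $\Pi(y+t\tilde b(y))$, for $y\in K$ and $1/k\le|t|\le k$, form a compact subset of $O$. On the other hand, $\Pi(x+sa)=\Pi x\notin O$ for $x\notin\Pi^{-1}O$. Thus $a$ and $\tilde b$ are $\varepsilon$-separated.

Now let $a$ take finitely many values $a_1,\dots,a_p$. The fields $b$ that are $(\varepsilon/p)$-separated from every $a_i$ form a finite intersection of dense open sets, and they are $\varepsilon$-separated from $a$. Fields with finitely many values are dense, so the density follows.

Consider pairs $(v_1,v_2)$ of fields on $R^3$. For each $k$, each $i,j\in\{1,2,3\}$ and each pair of disjoint closed cubes $Q_1,Q_2$ with rational vertices, require that $v_i|_{Q_1}$ and $v_j|_{Q_2}$ be $2^{-k}$-separated. This requirement defines a dense open set, because the fields can be changed independently on the two cubes. For each $k$, require also that $v_1,v_2$ be independent on the ball of radius $k$, outside a set of measure less than $2^{-k}$. This too defines a dense open set. By Baire's theorem, some pair meets all the requirements.

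By the Borel–Cantelli lemma, there is a set $E$ of full measure on which $v_1,v_2$ are independent, and whose points belong, for each $(Q_1,Q_2,i,j)$, to only finitely many of the corresponding sets $F$. Suppose that $x+sv_i(x)=y+tv_j(y)$ for distinct $x,y\in E$. By symmetry we may assume $t\ne0$. Choosing $Q_1\ni x$, $Q_2\ni y$ and then $k$ large, we contradict (7). □

*Proof of Theorem 5.1.* As in Section 3, it suffices to treat $n=3$.

i) By Lusin's theorem, there are disjoint compact sets $E_1,E_2,\ldots\subseteq E$ which cover almost all of $R^3$ and on each of which $v_1,v_2$ are continuous. The map $(x,i,t)\mapsto x+tv_i(x)$ on $E_j\times\{1,2,3\}\times R$ is continuous and proper. It identifies only the three points $(x,i,0)$ with the same $x$. Its images $\Gamma_j$ are closed and pairwise disjoint.

Fix a smooth function $\sigma$ on $R$ with compact support, $\sigma(0)=0$ and $\sigma'(0)=1$. For $x\in E_j$ put
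$$h_j(x+tv_1(x))=h_j(x+tv_2(x))=0,\qquad h_j(x+tv_3(x))=\sigma(t).$$
This defines a continuous function with compact support on $\Gamma_j$. By Whitney's extension theorem [15], it has a continuous extension to $R^3$ which is smooth outside $\Gamma_j$. After multiplying by a smooth cutoff, we may assume that the extension $h_j$ has compact support.

For $i\ne j$, the first and second derivatives of $h_j$ are bounded on $\Gamma_i$. Choose $c_j>0$ so that $|c_jh_j|\le2^{-j}$ on $R^3$, and so that the first and second derivatives of $c_jh_j$ are bounded by $2^{-j}$ on $\Gamma_1\cup\dots\cup\Gamma_{j-1}$. Then $h=\sum c_jh_j$ is continuous. Let $f=(g,h)$, and let $C$ be the cone of Lemma 5.2, so that $f$ is $C$-convex.

Let $x\in E_j$. Each function $t\mapsto h(x+tv_i(x))$ has a bounded second derivative and may be differentiated term by term. Denote its derivative at $0$ by $d_i$. All terms except the $j$-th are smooth near $x$, and $v_3=v_1+v_2$. Hence
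$$d_3-d_1-d_2=c_j\ne0.$$
By Lemma 5.2, a subgradient $(A_0,B)$ at $x$ would satisfy $Bv_i(x)=d_i$ for $i=1,2,3$, contrary to the linearity of $B$. So $\partial f$ is empty on $\bigcup E_j$. Finally, $\dim l(cl\,C)\le1$ by Lemma 5.2, and equality holds by Corollary 2.2.

ii) Let $W$ be the union of $Z_3$ with the complement of $\bigcup E_j$. It is a null set. Put $\tilde h(x)=\delta x$ for $x\in W$, and $\tilde h(x)=0$ otherwise. Let $f=(g,h,\tilde h)$, with the cone of Lemma 5.2. The argument in i) shows again that $\partial f$ is empty on $\bigcup E_j$.

Let $x\notin\bigcup E_j$, and suppose that $f$ has a subgradient at $x$, with last block $B\in L(R^3,R^3)$. By (N) there is a two-dimensional subspace $H$ with $x+H\subseteq W$. If $v\in H\setminus\{0\}$ and $\zeta$ is a functional vanishing at $v$, then
$$\zeta\tilde h(x+tv)=\zeta(\delta x)+t\zeta(\delta v)\qquad\text{for all }t.$$
Lemma 5.2 gives $\zeta(\delta v-Bv)=0$. Thus the vector product $(\delta v-Bv)\times v$ vanishes.

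Take a basis $e,e'$ of $H$ and put $v=e+se'$. Then $\delta v=\delta e+s\,\delta e'+\delta(s)e'$, and therefore
$$\delta(s)\,(e'\times e)=\big(Be-\delta e+s(Be'-\delta e')\big)\times(e+se')\qquad\text{for all }s\in R.$$
The right side is a polynomial in $s$, and it vanishes at every rational $s$. So it vanishes identically, which contradicts $\delta(\pi)=1$. □

We have not tried to minimize the dimensions 32 and 35, and the cones of this section are not claimed to be semialgebraic. We do not know whether a continuous convex function between finite dimensional spaces can have an empty subdifferential at every point.
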